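# Lower Bounds for Argument-Free Schemata of Resolution Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study rewrite systems that denote resolution refutations of regular propositional schemata in conjunctive normal form, when the recursive symbols carry one index and no argument. For schemata of size $m$, and systems with linear recursion and explicitly written clauses, the worst-case size is $2^{2^{\Theta(m)}}$. It drops to $2^{\Theta(m)}$ if weakening is added to resolution. With arbitrary mutual recursion, explicit clauses and no weakening, size $2^{\Omega(m^2/\log^2 m)}$ can be necessary. If clauses may also be defined recursively, removing weakening can still cost an exponential. We also show that the second extraction algorithm of Aravantinos and Peltier can require a tableau of triply exponential size.

Aravantinos and Peltier [1] turn a closed tableau for a propositional schema into a finite rewrite system that evaluates, for each value of the parameter $\mathtt n$, to a resolution refutation. Their first algorithm passes formulæ as arguments, by means of $\Delta$-variables. Their second algorithm starts from a *globally looping* tableau and returns a single loop without arguments. They leave its complexity open, and ask whether systems without $\Delta$-variables can be extracted in polynomial time.

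We determine how far the second algorithm can be improved within its output format, and we give lower bounds for two larger formats. A system is *plain* if its symbols have one index and no argument. It is *flat* if, in addition, it introduces no recursively defined clauses. A flat system is *linear* if each rule calls at most one subderivation. For schemata of size $m$ in conjunctive normal form we obtain the following sizes.

| Systems | Resolution | Resolution with weakening |
|---|---|---|
| linear, worst case | $2^{2^{\Theta(m)}}$ | $2^{\Theta(m)}$ |
| flat, worst case | at least $2^{\Omega(m^2/\log^2m)}$ | $2^{\Theta(m)}$ |
| plain, on a family of Horn schemata | at least $2^{\Omega(m)}$ | $O(m)$ |

The hard schemata have closed tableaux of size $2^{O(m)}$, so no polynomial algorithm extracts flat systems from tableaux. Their globally looping tableaux can be triply exponential.

These lower bounds do not come from hard instances. Weakening can be removed from a single refutation at no cost, by replacing each clause with a subclause. In a schema of refutations, the subclause depends on the number of iterations already performed, and we show that this dependence can be very expensive to describe.

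Later work has mainly addressed expressive power. Dunchev et al. [6] use clause variables and several arithmetic variables, and Cerna, Leitsch and Lolic [3] allow several parameters and mutual recursion. The closest negative result is due to Condoluci [4], who shows that a restricted format is incomplete for propositional CERES and also considers resolution with weakening. Our three formats are complete for the schemata considered here, and we know of no earlier bounds of the above kind for them. We borrow ideas from feasible interpolation [8], from unary automata [7, 9, 10] and from Balodis et al. [2], as indicated below.

Section 1 fixes the definitions, and Section 2 proves the upper bounds. Section 3 provides pumping and separation lemmata. Section 4 treats linear systems and globally looping tableaux, Section 5 flat systems, and Section 6 plain systems. Section 7 concludes.

## 1 Schemata and their refutations

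### 1.1 Propositional schemata

We use the schemata of [1], in conjunctive normal form as in Section 3 of that paper. An *index expression* is $c$ or $\mathtt n+c$, with $c\in\mathbb N$. A *literal* is $p_\alpha$ or $\neg p_\alpha$, where $p$ is a propositional symbol.

Defined symbols are ordered, and each has two rules $v_{\mathtt n+1}\to\chi$ and $v_0\to\chi'$. The indices in $\chi$ are among $0,\mathtt n,\mathtt n+1$, and those in $\chi'$ are $0$. Only smaller defined symbols occur on the right, except that $\chi$ may contain $v_{\mathtt n}$ and $v_0$.

Each defined symbol is *disjunctive* or *conjunctive*. A *generalized clause* is a disjunction of literals and disjunctive atoms. The right-hand sides for disjunctive symbols are generalized clauses. Those for conjunctive symbols are conjunctions of generalized clauses and conjunctive atoms. A *schema* $\phi$ is a conjunction of the latter kind with indices among $0,\mathtt n,\mathtt n+1$.

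The *size* of $\phi$ is the number of symbols in $\phi$ and its rules. We write $\phi[k]$ for the clause set obtained by normalising $\phi\{\mathtt n\leftarrow k\}$. The *spectrum* $\mathrm{Sp}(\phi)$ is the set of $k$ such that $\phi[k]$ is satisfiable, and $\phi$ is *unsatisfiable* if its spectrum is empty.

All our lower bounds use schemata of the following form.

**Definition 1** A schema is *local* if it is $I(\mathtt n)\wedge v_{\mathtt n}\wedge F(0)$, with
$$v_{\mathtt n+1}\to T(\mathtt n+1,\mathtt n)\wedge v_{\mathtt n},\qquad v_0\to\top,$$
where $I,T,F$ are conjunctions of nonempty disjunctions of literals with the indicated indices. The conjunction of two local schemata is formed by conjoining their respective parts $I$, $T$ and $F$. ◇

A *state* is a truth assignment to the propositional symbols. For local $\phi$, a model of $\phi[k]$ is a walk of $k$ steps along $T$, from a state satisfying $I$ to a state satisfying $F$.

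### 1.2 Systems denoting refutations

Clauses are sets of literals, and tautologies are allowed. If $a\in C$ and $\neg a\in D$, then $(C\setminus\{a\})\cup(D\setminus\{\neg a\})$ is a *resolvent* of $C$ and $D$. In a sequence of clauses, a clause is *available* if it is an axiom or occurs earlier.

A *derivation* is a sequence in which every clause is an axiom or a resolvent of two available clauses. A *refutation* is a derivation containing $\bot$. This is the notion of [1], except that axioms need not be listed. In a derivation *with weakening*, every clause need only contain an available clause or a resolvent of two available clauses. Weakening is excluded unless it is mentioned.

**Definition 2** We use *sequence symbols* and *clause symbols*. A *call* is such a symbol with an index expression. An *item* is a disjunction of literals and calls to clause symbols.

A *plain system* is a finite terminating set of rules $d_\alpha\to\Gamma$ with non-overlapping left-hand sides, where $\mathtt n$ occurs in $\Gamma$ only if it occurs in $\alpha$. If $d$ is a clause symbol, then $\Gamma$ is an item. Otherwise $\Gamma$ is a concatenation of items and calls to sequence symbols.

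The system *refutes* $\phi$ if, for a distinguished sequence symbol $\mathit{start}$ and every $k$, the normal form of $\mathit{start}_k$ is a refutation of $\phi[k]$. It is *flat* if its only clause symbols are the disjunctive symbols of $\phi$, with their rules. It is *linear* if it is flat and each right-hand side contains at most one call to a sequence symbol. Its *size* is its number of symbols, with constants written in unary. ◇

The systems $\mathfrak R^\star(\mathcal T)$ of [1, Section 4] have the linear shape. The definition of a "propositional" system in [1] formally also admits arguments without $\Delta$-variables. Our lower bounds do not cover such arguments.

**Example 3** Let $I=p_{\mathtt n}$, $T=(\neg p_{\mathtt n+1}\vee q_{\mathtt n})\wedge(\neg q_{\mathtt n+1}\vee p_{\mathtt n})$ and $F=\neg p_0\wedge\neg q_0$. This schema is refuted, starting from $d$, by
$$d_{\mathtt n+1}\to q_{\mathtt n}\cdot e_{\mathtt n},\qquad e_{\mathtt n+1}\to p_{\mathtt n}\cdot d_{\mathtt n},\qquad d_0\to\bot,\qquad e_0\to\bot .$$
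The two symbols record the parity of the number of steps. With weakening, the invariant $p_{\mathtt n}\vee q_{\mathtt n}$ makes this unnecessary. Resolution alone cannot derive that invariant, since the axioms are Horn. ♣

## 2 Constructing linear systems

We first give direct constructions that do not pass through a tableau.

**Theorem 4** *Every unsatisfiable schema of size $m$ is refuted by a linear system of size $2^{2^{O(m)}}$. It is refuted with weakening by a linear system of size $2^{O(m)}$.*

PROOF. Regard the propositional atoms of index $0,\mathtt n,\mathtt n+1$ and the defined atoms of index $\mathtt n$ as independent Boolean variables. There are $2^{O(m)}$ generalized clauses over them.

Given a schema $H$, normalise it, so that all its defined atoms have index $\mathtt n$. Close its generalized clauses under resolution upon atoms of index $\mathtt n+1$, and let $\Lambda(H)$ list the closure in order of generation. Let $\mathrm{el}(H)$ consist of the conjunctive atoms and of those clauses of the closure in which the index $\mathtt n+1$ does not occur.

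By Davis–Putnam elimination [5], $\mathrm{el}(H)$ is equivalent to the normal form of $H$ with the atoms of index $\mathtt n+1$ existentially quantified. A defined atom of index $i$ unfolds to atoms of index at most $i$. Hence every instance of $\Lambda(H)$ is a derivation, and a model of $\mathrm{el}(H)[i]$ can be changed at index $i+1$ into a model of $H[i]$.

Put $H_0=\mathrm{el}(\phi)$ and $H_{j+1}=\mathrm{el}(H_j\{\mathtt n\leftarrow\mathtt n+1\})$. All $H_j$ are unsatisfiable. Since $H_j[0]$ has at most $m$ atoms, it has a refutation $\Theta_j$ of size $2^{O(m)}$. Consider the rules
$$\mathit{start}_{\mathtt n}\to\Lambda(\phi)\cdot d^0_{\mathtt n},\qquad d^j_{\mathtt n+1}\to\Lambda(H_j\{\mathtt n\leftarrow\mathtt n+1\})\cdot d^{j+1}_{\mathtt n},\qquad d^j_0\to\Theta_j .$$
Whenever $d^j_i$ is reached, all clauses of $H_j[i]$ are available, so these rules generate refutations. There are only $2^{2^{O(m)}}$ possible $H_j$. At the first repetition $H_{j'}=H_j$ with $j<j'$, replace $d^{j'}$ by $d^j$. This proves the first claim.

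For the second, write $H_j=K_j\wedge G_j$, where $K_j$ collects the conjunctive atoms. Draw an edge from $v$ to $v'$ when the conjunctive atom $v'_{\mathtt n}$ occurs in the normal form of $v_{\mathtt n+1}$. Then $K_{j+1}$ consists of the successors of $K_j$. The only cycles in this graph are loops, so a walk of length at least $m$ can be lengthened or shortened by one. Thus $K_j$ has a constant value $K$ for $j\ge m$.

Let $J$ be the set of non-tautological generalized clauses, without index $\mathtt n+1$, that follow from every $G_j$ with $j\ge m$. By distributivity, $J\equiv\bigvee_{j\ge m}G_j$. Therefore $(K\wedge J)[0]$ has a refutation $\Theta$. Moreover, the generalized clauses in the normal form of $(K\wedge J)\{\mathtt n\leftarrow\mathtt n+1\}$ imply $\bigvee_{j\ge m}G_{j+1}$, and hence $J$.

By implicational completeness, there is a derivation $\Lambda$ with weakening of all clauses of $J$ from these clauses. Disjunctive atoms occur only positively, so they are never pivots. Every instance of $\Lambda$ is thus a derivation with weakening. Both $\Lambda$ and $\Theta$ can be taken of size $2^{O(m)}$. Keep the rules for $\mathit{start},d^0,\dots,d^{m-1}$, and add $d^m_{\mathtt n+1}\to\Lambda\cdot d^m_{\mathtt n}$ and $d^m_0\to\Theta$. ∎

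The second bound is tight for a classical reason.

**Proposition 5** *There are unsatisfiable local schemata of size $O(m)$ such that every flat system refuting them with weakening has size $2^{\Omega(m)}$.*

PROOF. Urquhart [11] gives unsatisfiable clause sets $F$ of size $O(m)$ whose resolution refutations contain $2^{\Omega(m)}$ distinct clauses. Take $I=T=\top$, and delete all literals of nonzero index from the normal form of $\mathit{start}_0$. The result refutes $F$ with weakening, and each item contributes at most two distinct clauses to it. Removing repetitions and then weakening does not increase this number. ∎

## 3 Pumping and separation

Fix a plain system. A *name* is a sequence or clause symbol, a signed propositional symbol, or an occurrence of an item in a rule for a sequence symbol. Let $s\ge2$ bound the number of names and all constants in the system. We can take $s$ linear in the size, so it suffices to bound $s$ from below.

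A *node* is a name together with a natural number, its *index*. Suppose that a rule $d_\alpha\to\Gamma$ applies to a call with $\mathtt n=\nu$, taking $\nu=0$ if $\alpha$ is constant.

- If $d$ is a clause symbol, the children of the call are the literals and calls of $\Gamma\{\mathtt n\leftarrow\nu\}$.
- If $d$ is a sequence symbol, the children are the sequence calls of $\Gamma\{\mathtt n\leftarrow\nu\}$ and the nodes $(E,\nu)$ for the items $E$ of $\Gamma$.

The children of an item node $(E,\nu)$ are the literals and calls of $E\{\mathtt n\leftarrow\nu\}$. An item node *generates* the clause formed by the literals among its descendants. The clauses of the $k$-th refutation are those generated by the item nodes below $\mathit{start}_k$.

We write $x\to^*y$ if $y$ is $x$ or a descendant of $x$, and $x+u$ for $x$ with its index increased by $u$. An edge is *relative* if the index of the child is computed from $\mathtt n$, and *absolute* otherwise. The following facts are immediate.

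- A relative edge changes the index by at most $s$. It remains an edge when both ends are shifted up. The same holds for a downward shift, provided the index of the parent stays above $s$.
- An absolute edge leads to an index at most $s$. If the parent has index above $s$, it remains an edge when the parent alone is shifted up.

By termination, some $b\ge s$ bounds the indices of all descendants of nodes of index at most $s$.

**Lemma 6** *Let $x\to^*y$, where $x$ has index $i$ and $y$ has index $j$.*

1. *If $j>b$, then all edges on a path from $x$ to $y$ are relative, $x+u\to^*y+u$ for all $u\ge0$, and $j\le i+s^2$.*
2. *If $i>s^2+s$ and $j<i-s^2$, then there is $q\in[1,s^2]$ such that $x+tq\to^*y$ for all $t\in\mathbb N$. If the system is linear, has no clause symbols, and $x=\mathit{start}_i$, then $q$ can be chosen independently of $i$ and $y$.*
3. *If $b<j<i-s^2$, then there is $q\in[1,s^2]$ such that $x\to^*y-tq$ for all $t\in\mathbb N$ with $j-tq>s^2+s$.*

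PROOF. Consider a path of relative edges that starts at index $i$ and goes below $i-s^2$. Call a node a *record* if its index is smaller than all earlier ones. Successive records differ by at most $s$, so there are $s+1$ records with indices in $[i-s^2,i]$. Two of them have the same name. This gives a subpath $z\to^*z-q$ with $1\le q\le s^2$. Symmetrically, a relative path that rises by more than $s^2$ contains a subpath $z\to^*z+q$ with $q>0$.

1. After an absolute edge all indices are at most $b$. So the path is relative and can be shifted up. A subpath $z\to^*z+q$ could be iterated forever, contrary to termination. Hence $j\le i+s^2$.

2. Follow the path up to its first node of index below $i-s^2$. Only the last of these edges can be absolute. If it is, every $q$ works. Otherwise we obtain $z\to^*z-q$, and
$$x+tq\to^*z+tq\to^*z+(t-1)q\to^*\cdots\to^*z\to^*y .$$
In the linear case, the repeated name is a sequence symbol. The sequence calls below $\mathit{start}_i$ form one path. Its initial part with indices at least $i-s^2$ depends on $i$ only by a shift, because above index $s$ the symbol determines the rule. The earliest repetition among its records therefore gives the same $q$ in all cases.

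3. By part 1, the path is relative and its indices are at least $j-s^2$. It contains a subpath $z\to^*z-q$, and it can be shifted down by any amount up to $tq$. Hence $x\to^*z\to^*z-tq\to^*y-tq$. ∎

The next lemma is an analogue of feasible interpolation [8] in which the two formulæ share only the parameter.

**Lemma 7** *Let $\psi^0,\psi^1$ be local schemata with no common propositional symbol, and suppose that a flat system refutes $\psi^0\wedge\psi^1$. For every $k>b+s^2$ there are $\varepsilon\in\{0,1\}$ and $q\in[1,s^4]$ such that*
$$(k+q\mathbb N)\cap\mathrm{Sp}(\psi^\varepsilon)=\emptyset .$$
*If the system is linear, $q$ can be chosen independently of $k$.*

PROOF. The premises of a resolution step share a symbol. By induction, every nonempty derivable clause uses the symbols of only one $\psi^\varepsilon$ and follows from the axioms of that $\psi^\varepsilon$ alone. This is where the absence of weakening is used.

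In the $k$-th refutation, $\bot$ is the resolvent of unit clauses $p_j$ and $\neg p_j$. Let $p$ belong to $\psi^\varepsilon$. It suffices to find $q$ such that, for each parameter value $k+tq$, two complementary unit clauses on $p$ are axioms or are generated. Since the schema is local and the system is flat, items contain only literals.

Suppose that $j>b$. If one of the two units is an axiom, it comes from $I$ or $T$, and its shift by $u$ is an axiom for $k+u$. If it is generated, its shift by $u$ is generated for $k+u$, by Lemma 6(1). So any $q$ works.

Suppose that $j\le b$. A unit axiom then comes from $T$ or $F$, and it remains an axiom for larger parameters. Consider a unit generated by an item node $x$ of index $\nu$.

- If $\nu\ge k-s^2$, then $\nu>b$, so all indices written in the item are constants. By Lemma 6(1), $x+u$ lies below $\mathit{start}_{k+u}$ for every $u$, and it generates the same unit.
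- If $\nu<k-s^2$, Lemma 6(2) gives $q'\le s^2$ such that $x$ lies below every $\mathit{start}_{k+tq'}$.

Take for $q$ the product of the values obtained for the two units. In the linear case, take the fixed value given by Lemma 6(2). ∎

To apply the lemma we need small schemata with prescribed spectra.

**Lemma 8** *Let $\mathcal A\subseteq\mathbb N^3$ be decidable in deterministic linear space, with inputs in binary. For $h\ge1$ and $r<2^h$, let $L$ be the union of the progressions $a+M\mathbb N$ with $(r,M,a)\in\mathcal A$ and $a<M<2^h$. There is a local schema of size $O(h)$ whose spectrum is contained in $L$ and contains all but finitely many elements of $L$.*

PROOF. A state holds three $h$-bit registers $M,a,c$ and a configuration, of $O(h)$ bits, of a fixed Turing machine for $\mathcal A$.

- $I$ says that $a<M$, that $c=0$, and that the configuration is initial for the input $(r,M,a)$.
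- $T$ preserves $M$ and $a$, increments $c$ modulo $M$, and performs one machine step. Halting configurations are repeated.
- $F$ says that $c=a$ and that the machine has accepted.

Each condition has a circuit of size $O(h)$. With a fresh symbol for each gate, it becomes a clause set of size $O(h)$. A suitable walk of length $k$ exists exactly when $k\equiv a\pmod M$ for some pair $a<M<2^h$ accepted within $k$ steps. ∎

## 4 Linear systems and globally looping tableaux

For $r\ge2$ and $\varepsilon\in\{0,1\}$, define
$$L^\varepsilon=\{k:\ p=(k\bmod 2^r)\text{ is an odd prime and }k\equiv\varepsilon \pmod p\}.$$
The idea of letting a common factor select one of many coprime periods comes from lower bounds for determinising unambiguous unary automata [7, 9].

The two sets are disjoint. They are unions of progressions with moduli $2^rp<2^{2r}$, and these progressions can be recognised in linear space. Let $\psi^0,\psi^1$ be given by Lemma 8, on disjoint symbols. We add to the part $T$ of $\psi^0$ a clause $z_{\mathtt n+1}\vee z'_{\mathtt n+1}$ on fresh symbols, which does not change the spectrum. Then $\phi_r=\psi^0\wedge\psi^1$ is local, unsatisfiable and of size $O(r)$.

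Let $Q_r$ be the product of the odd primes below $2^r$. Chebyshev's estimate gives $Q_r=2^{\Omega(2^r)}$.

**Lemma 9** *If $1\le q<Q_r$, there are arbitrarily large $k\in\mathrm{Sp}(\psi^0)$ such that $k+q\mathbb N$ meets $\mathrm{Sp}(\psi^1)$.*

PROOF. Some odd prime $p<2^r$ does not divide $q$. Take a large $k$ with $k\equiv p\pmod{2^r}$ and $k\equiv0\pmod p$. Choose $t\in\mathbb N$ with $t2^rq\equiv1\pmod p$. Then $k\in L^0$ and $k+t2^rq\in L^1$. For $k$ large, both lie in the corresponding spectra. ∎

**Theorem 10** *For every large $m$ there is an unsatisfiable local schema of size at most $m$ such that every linear system refuting it has size $2^{2^{\Omega(m)}}$.*

PROOF. Take $\phi_r$ with $r=\Theta(m)$. Lemma 7 gives a single $q\le s^4$ such that, for every large $k$, the progression $k+q\mathbb N$ misses one of the two spectra. By Lemma 9, $s^4\ge q\ge Q_r$. ∎

We now turn to the tableaux of [1]. Their rules normalise and decompose formulæ, close branches containing complementary literals, and then discard literals of index $\mathtt n+1$ (Purity). A node on which none of these rules applies is a *layer*. The Explosion rule splits a layer into the cases $\mathtt n\leftarrow0$ and $\mathtt n\leftarrow\mathtt n+1$. The *rank* of a node is the number of Explosions above it.

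Loop Detection closes a layer whose label has already been expanded. Global Loop Detection, which replaces it in the second algorithm, closes all layers of a rank $\rho_1$ when their disjunction equals that of an earlier rank $\rho_0$. The system $\mathfrak R^\star(\mathcal T)$ then has $\rho_1$ sequence symbols.

**Theorem 11**

1. *Every unsatisfiable local schema of size $m$ has a tableau of size $2^{O(m)}$ closed with Loop Detection. It also has one closed with Global Loop Detection, with $\rho_1\le2^{2^{O(m)}}$ and at most $2^{2^{2^{O(m)}}}$ nodes.*
2. *Every tableau for $\phi_r$ closed with Global Loop Detection has $\rho_1\ge Q_r$ and at least $2^{Q_r}$ nodes. Thus both bounds for Global Loop Detection are tight, up to the constant in the top exponent.*

PROOF. 1. There are $2^{O(m)}$ possible labels. On a branch, $O(m)$ rules are applied between two Explosions, so each Explosion contributes $2^{O(m)}$ nodes. With Loop Detection, no label is exploded twice. With Global Loop Detection, a set of labels repeats within $2^{2^{O(m)}}$ ranks, and the number of nodes grows by a factor of at most $2^{O(m)}$ per rank. No irreducible open leaf remains, since such a leaf would make the schema satisfiable [1, Theorem 6].

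2. Let $R_\rho$ be the set of states reachable from $I$ in exactly $\rho$ steps. Regard $v_{\mathtt n}$ and the atoms of index $\mathtt n$ and $0$ as independent variables. The disjunction of the layers of rank $\rho$ is equivalent to
$$v_{\mathtt n}\wedge F(0)\wedge\text{“the state at index }\mathtt n\text{ lies in }R_\rho\text{”}.$$
This follows by induction on $\rho$. The branches $\mathtt n\leftarrow0$ close, and decomposition and closure preserve the disjunction. Purity acts on a consistent conjunction of literals, so it existentially quantifies the atoms of index $\mathtt n+1$.

Since $F$ is satisfiable, $R_{\rho_0}=R_{\rho_1}$. Now $R_\rho$ is the product of the corresponding sets for $\psi^0$ and $\psi^1$. Both are nonempty, since both spectra are infinite. So the sets for $\psi^0$ agree at $\rho_0$ and $\rho_1$, and they have period $q=\rho_1-\rho_0$ from $\rho_0$ on. For $k\ge\rho_0$ in $\mathrm{Sp}(\psi^0)$, the progression $k+q\mathbb N$ therefore stays in $\mathrm{Sp}(\psi^0)$ and misses $\mathrm{Sp}(\psi^1)$. Lemma 9 gives $q\ge Q_r$.

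Finally, fix a model of $F$ and a walk of length $\rho_1$ from $I$. In each of its first $\rho_1$ states, make exactly one of $z,z'$ true. Each of these $2^{\rho_1}$ walks yields a branch reaching rank $\rho_1$, obtained by always choosing a true disjunct. These branches are distinct, because the choice in $z_{\mathtt n+1}\vee z'_{\mathtt n+1}$ is forced. ∎

## 5 Flat systems

Under mutual recursion, the period in Lemma 7 may depend on $k$. We therefore need a single $k$ for which all small periods fail. We adapt the certificate separation of Balodis et al. [2, Section 3], replacing Boolean variables by residues modulo primes. Residues are used in a similar way by Raskin [10].

Let $r$ be a large prime and $w=\lceil\sqrt{\log_2r}\,\rceil$. A *point* is an element of $\mathbb Z_r^2$. Each pair $(a,c)\in\mathbb Z_r^2$ defines a *strip*
$$\{(x,ax+c+e):\ x\in\mathbb Z_r,\ 0\le e<w\}.$$
The next lemma and its proof follow [2, Lemma 7], with lines thickened into strips to save a logarithm.

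**Lemma 12** *Every set $U$ of at least $r^2/2$ points has a subset of at most $8rw$ points that meets all but at most $4r$ strips.*

PROOF. Choose $(a,c)$ uniformly. Let $Z_x\in[0,w]$ count the points of $U$ in the strip with first coordinate $x$. The $Z_x$ are pairwise independent. Their sum has mean $w|U|/r\ge rw/2$ and variance at most $rw^2/4$. By Chebyshev's inequality, it is below $rw/4$ with probability at most $4/r$. So all but at most $4r$ strips contain at least $rw/4$ points of $U$.

Draw $8rw$ points independently from $U$. A given strip of the latter kind is missed with probability at most $(1-w/(4r))^{8rw}\le \exp(-2w^2)<r^{-2}$. Hence some draw meets all of them. ∎

**Theorem 13** *For every large $m$ there is an unsatisfiable local schema of size at most $m$ such that every flat system refuting it has size $2^{\Omega(m^2/\log^2m)}$.*

PROOF. Assign the first $2r^2$ primes, in lexicographic order, to the points $v$ and the strips $\ell$. Denote them by $\pi(v)$ and $\pi(\ell)$. Define two new sets.

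- $k\in L^0$ if, for some strip $\ell$, we have $k\equiv1\pmod{\pi(\ell)}$ and $k\equiv0\pmod{\pi(v)}$ for all $v\in\ell$.
- $k\in L^1$ if there is a set $X$ of at most $8rw$ points, missing at most $4r$ strips, such that $k\equiv1\pmod{\pi(v)}$ for all $v\in X$ and $k\equiv0\pmod{\pi(\ell)}$ for all strips $\ell$ missed by $X$.

These sets are disjoint. If $X$ meets $\ell$, the conditions conflict at a common point, and otherwise they conflict at $\pi(\ell)$.

Each modulus is a product of $O(rw)$ primes of magnitude $r^{O(1)}$, so it has $h=O(r\log^{3/2}r)$ bits. The progressions can be recognised in linear space: enumerate the primes in space $O(\log r)$, recover $\ell$ or $X$ from the modulus by trial division, and check the conditions. Lemma 8 gives schemata $\psi^0,\psi^1$ on disjoint symbols, whose conjunction is unsatisfiable and has size $O(h)$.

Given a flat system refuting it, choose a large $k$ divisible by all $2r^2$ primes. Let $q\le s^4$ be given by Lemma 7, and call a prime *free* if it does not divide $q$. Let $Y$ be any set of free primes from our list. By the Chinese remainder theorem, infinitely many elements of $k+q\mathbb N$ are $1$ modulo the primes in $Y$ and $0$ modulo the other primes of the list.

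Suppose that at most $r^2/2$ primes of the list divide $q$. Then some $\pi(\ell)$ is free, and $Y=\{\pi(\ell)\}$ yields infinitely many elements of $L^0$. Also, at least $r^2/2$ points have free primes. Let $X$ be the subset of these points given by Lemma 12. Then $Y=\pi(X)$ yields infinitely many elements of $L^1$. So $k+q\mathbb N$ meets both spectra, contrary to Lemma 7.

Hence $s^4\ge q\ge\lfloor r^2/2\rfloor!$, and $\log s=\Omega(r^2\log r)$. By Bertrand's postulate we can take $r=\Theta(m/\log^{3/2}m)$, which gives the bound. ∎

**Corollary 14** *No polynomial in the size of a closed tableau bounds the size of a smallest flat system refuting its root, even for local schemata.*

PROOF. By Theorem 11(1), the schemata of Theorem 13 have closed tableaux of size $2^{O(m)}$. ∎

## 6 Plain systems

The proof of Lemma 7 does not extend to recursively defined clauses, because pumping may add literals to a unit clause. We use instead the phenomenon of Example 3, with a shift register in place of the parity bit.

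Let $r\ge2$, and let $X^r+\sum_{j=1}^rc_jX^{j-1}$ be a primitive polynomial over $\mathbb F_2$, so that $c_1=1$. Put
$$A(x^1,\dots,x^r)=\Big(x^2,\dots,x^r,\sum_j c_jx^j\Big),\qquad P=2^r-1 .$$
Then $\mathbb F_2[A]$ is a field of order $2^r$ whose multiplicative group is generated by $A$.

The *wires* are the nonzero linear forms $x^j$ and $y^j=\sum_{i\le j}c_ix^i$, where $y^1$ is identified with $x^1$. They are connected by the gates
$$y^j_{\mathtt n+1}=y^{j-1}_{\mathtt n+1}+c_jx^j_{\mathtt n+1}\quad(j\ge2),\qquad x^j_{\mathtt n}=x^{j+1}_{\mathtt n+1}\quad(j<r),\qquad x^r_{\mathtt n}=y^r_{\mathtt n+1}.$$
A gate of the first kind keeps both inputs, and has its own output wire, even when $c_j=0$.

Each wire $u$ has two propositional symbols $[u{=}0]$ and $[u{=}1]$. The local Horn schema $\eta_r$, of size $O(r)$, is defined as follows.

- For each gate and each assignment to its inputs, $T$ has the clause saying that the corresponding input atoms imply the corresponding output atom.
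- $I$ consists of the atoms $[x^j{=}\zeta_j]_{\mathtt n}$, for a fixed vector $\zeta\ne0$.
- $F$ is $\neg[x^1{=}0]_0\wedge\neg[x^1{=}1]_0$.

A *run* is a sequence $(\sigma_i)_{i\in\mathbb N}$ of nonzero vectors with $\sigma_i=A\sigma_{i+1}$. It has least period $P$ and is determined by any one term. It makes $[u{=}a]_i$ true when $u(\sigma_i)=a$, and so it satisfies all gate clauses. The *$k$-th run* is the one with $\sigma_k=\zeta$. It also satisfies $I(k)$.

**Lemma 15** *If $1\le q\le2^{r/2}$, then in no run is a wire constant on $P$ consecutive terms of a progression of difference $q$.*

PROOF. If $A^q$ belonged to a proper subfield, of order $2^e$ with $e\le r/2$, then $q$ would be a multiple of $P/(2^e-1)>2^{r/2}$. So $A^q\ne1$, and the powers of $A^q$ span $\mathbb F_2[A]$.

If a wire $u$ were constant as described, then by periodicity $u(A^{qt}\sigma)$ would be independent of $t$ for some $\sigma\neq0$. Thus $u$ would vanish on $\mathbb F_2[A](A^q-1)\sigma=\mathbb F_2^r$, which is impossible. ∎

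**Theorem 16** *The schema $\eta_r$ is refuted with weakening by a linear system of size $O(r)$. Every plain system refuting it without weakening has size $2^{\Omega(r)}$.*

PROOF. With weakening, obtain the clauses $[x^j{=}0]_{\mathtt n}\vee[x^j{=}1]_{\mathtt n}$ from $I$. For each gate, the clause $[u{=}0]\vee[u{=}1]$ for the output follows in a constant number of steps from those for the inputs. One recursive rule thus carries these clauses from index $\mathtt n+1$ to index $\mathtt n$. At index $0$, two steps with $F$ give $\bot$.

For the lower bound, let $r$ be large and suppose that $s\le2^{r/4}$. Then $s^2\le2^{r/2}$ and $4s^2(s+1)\le P$. Put $B=b+(P+1)s^2+s$, and consider the $k$-th refutation for a sufficiently large $k$.

All derivable clauses are Horn. The positive atom of a clause, if any, is its *head*, and the negated atoms form its *body*. By induction, a derivable clause with a head is true in the $k$-th run, and no body atom has a smaller index than its head.

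For each derived clause $G$ that is not an axiom, fix the premises of its first occurrence. One premise, $G^+$, has the pivot as its head, and its body is contained in that of $G$. The other, $G^-$, has the pivot in its body and has the same head as $G$, if any.

Call $\bot$ and its ancestors *used*. Every atom of a used clause is true in the $k$-th run. Indeed, if this holds for $G$, then the body of $G^+$ is true, hence so is the pivot, and the property passes to both premises.

*Step 1: if a used clause is generated by an item node of index $\nu$, then each of its indices $j>B$ satisfies $|j-\nu|\le s^2$.*

Lemma 6(1) gives $j\le\nu+s^2$. If $j<\nu-s^2$, then by Lemma 6(3) the same symbol occurs in the clause at the indices $j-tq$ for $0\le t<P$, where $q\le s^2$. All these atoms are true, contrary to Lemma 15.

In particular, two indices above $B$ in a used clause differ by at most $2s^2$. This also holds for axioms.

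*Step 2: no used clause is a positive unit of index $j$ with $B<j<k-2s^2$.*

Such a clause is not an axiom. By Step 1, its item node has index below $k-s^2$. By Lemma 6(2), the same clause occurs in the $(k+tq)$-th refutation for all $t$, for some $q\le s^2$. It is therefore true in each $(k+tq)$-th run. So a wire is constant on the vectors $A^{k+tq-j}\zeta$, contrary to Lemma 15.

The *height* of a clause is its largest index, or $0$ for $\bot$. A clause is *low* if it has no head of index above $B$. Fix $i$ with
$$B+2s^2+r+2\le i\le k-6s^2 .$$

*Step 3: some used low clause $C$, of height in $[i,i+2s^2)$, is derived without the axioms $I(k)$.*

Low axioms have height at most $B+1<i$. Let $C$ be the first used low clause of height at least $i$, or $\bot$ if there is none. We show that $C$ and all its ancestors have height below $i+2s^2$, going from conclusions to premises. Let $G$ be one of these clauses, with pivot of index $j$.

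- Suppose that $G$ is low. Then $G^-$ is low, so its height is below $i$ by the choice of $C$. In particular $j<i$. If $G^+$ is low, its height is also below $i$. Otherwise all its indices exceed $B$, and its height is at most $j+2s^2$ by Step 1. So both premises, and $G$ itself, satisfy the bound.
- Suppose that $G$ is not low and satisfies the bound. Step 1, applied to $G^-$, gives $B<j<i+4s^2\le k-2s^2$. By Step 2, $G^+$ has a body atom. This atom occurs in $G$ and has index at least $j$. So neither premise is higher than $G$.

Thus no ancestor of $C$ belongs to $I(k)$. The other axioms are satisfied by making every atom false, so $C\ne\bot$. This proves Step 3.

By Step 1, $C$ is generated by an item node with index in $[i-s^2,i+3s^2)$. Let $U$ be the set of atoms of $C$ of index above $B$. They belong to its body and have index at least $i-2s^2$.

*Step 4: the $k$-th run is the only run that makes all of $U$ true.*

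There is a tree labelled by atoms with three properties:

- each inner vertex and its children are the head and body of a gate clause;
- the labels of the leaves are exactly the body atoms of $C$;
- the root has index at most $B$.

It is built by induction on the derivation of $C$. A gate clause gives a tree of depth one, and a clause of $F$ gives a single vertex. For a resolvent $G$, substitute the tree of $G^+$ for each leaf labelled by the pivot in the tree of $G^-$.

Follow the path from a leaf of index at least $i$ to the root. It enters each of the levels $B+r,\dots,B+1$. If it enters one level on the wire $x^j$, it enters the next on $x^r$ or, when $j>1$, on $x^{j-1}$. So it passes through an atom of the wire $x^r$ at some index $e\in[B+1,B+r]$.

Since $B<e$ and $e+1<i-2s^2$, no leaf has index $e$ or $e+1$. The subtree at this vertex therefore contains an atom of every wire $x^1,\dots,x^r$ at index $e+1$, and all its leaves lie in $U$. A run making $U$ true makes every label of the subtree true. This determines $\sigma_{e+1}$, and hence the run.

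*Step 5: counting.*

Apply Steps 3 and 4 to $s+1$ values of $i$ spaced $4s^2$ apart. The resulting item nodes have distinct indices, which differ by less than $4s^2(s+1)\le P$. Two of them have the same name. Write them as $x$ and $x+\delta$, with $0<\delta<P$, and let $U$ be the set associated with $x$.

By Lemma 6(1), the atoms of $U$ shifted by $\delta$ occur in the clause generated by $x+\delta$. That clause is used, so these atoms are true in the $k$-th run $(\sigma_j)_j$. Hence the run $(\sigma_{j+\delta})_j$ makes $U$ true, and by Step 4 it equals $(\sigma_j)_j$. So $P$ divides $\delta$, a contradiction. We conclude that $s>2^{r/4}$. ∎

## 7 Conclusion

The second algorithm of [1] can require a triply exponential tableau. Theorem 4 avoids one of these exponentials, and Theorem 10 shows that no algorithm returning linear systems can avoid another. The second exponential is caused by the absence of weakening, a rule that does not shorten any individual refutation. An application that accepts weakening can always use a linear system of singly exponential size.

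Without weakening, richer recursion does not remove the difficulty. Flat systems can be superpolynomially larger than the tableau, and plain systems can be exponentially larger than a linear system with weakening. The exact worst-case size remains open for both formats. For flat systems it lies between $2^{\Omega(m^2/\log^2m)}$ and $2^{2^{O(m)}}$. We make no claim about systems with arguments or with several indices.

## References

[1] V. Aravantinos and N. Peltier. Generating schemata of resolution proofs. arXiv:1106.2692, 2011.

[2] K. Balodis, S. Ben-David, M. Göös, S. Jain and R. Kothari. Unambiguous DNFs and Alon–Saks–Seymour. FOCS 2021. arXiv:2102.08348.

[3] D. Cerna, A. Leitsch and A. Lolic. Schematic refutations of formula schemata. arXiv:1902.08055, 2019.

[4] A. Condoluci. *CERES in Propositional Proof Schemata*. Master's thesis, TU Wien, 2016. arXiv:1701.05251.

[5] M. Davis and H. Putnam. A computing procedure for quantification theory. *Journal of the ACM* 7, 1960.

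[6] C. Dunchev, A. Leitsch, M. Rukhaia and D. Weller. CERES for first-order schemata. arXiv:1303.4257, 2013.

[7] V. Geffert and G. Pighizzini. Pairs of complementary unary languages with "balanced" nondeterministic automata. *Algorithmica* 63, 2012.

[8] J. Krajíček. Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic. *Journal of Symbolic Logic* 62, 1997.

[9] A. Okhotin. Unambiguous finite automata over a unary alphabet. *Information and Computation* 212, 2012.

[10] M. Raskin. A superpolynomial lower bound for the size of non-deterministic complement of an unambiguous automaton. ICALP 2018.

[11] A. Urquhart. Hard examples for resolution. *Journal of the ACM* 34, 1987.
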